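# Near-minimax modelling of a sampled impulse response in polynomial time

Claude

*Autonomous unpublished manuscript*

Given $m$ uniformly spaced samples of a scalar response, let $E_n$ be the least maximum error attainable by a discrete-time linear model of order $n$. It is shown that a model of order $O(n\epsilon^{-2}\log^3 m)$ with maximum error at most $(1+\epsilon)E_n$ can be found in polynomial time. A randomized algorithm attains error $O(\log^{5/2}m)E_n$ with order $(1+\alpha)n$, for any fixed $\alpha>0$, and error $O(n^{3/2}\log^{5/2}m)E_n$ with no increase of order. Nothing is assumed about the poles, the residues or the noise. For responses that vanish after $m$ samples, the same bounds hold over infinite time with a stable model. The exact finite-horizon problem is shown to be NP-hard.

## 1. Introduction

Low-order models of a given response have been sought by direct minimax optimization (Charalambous and Bandler 1976), through Hankel singular values (Adamjan *et al.* 1971, Glover 1984, Beylkin and Monzón 2005), by sparse Fourier methods (Chen *et al.* 2016, Song *et al.* 2022) and by greedy approximation (Temlyakov 2005, 2014).

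The first approach replaces the minimax problem by least $p$th problems with a fixed $p$ and a moving level. Its principal example is the modelling of a sampled impulse response. Convergence to the global optimum requires global solutions of the subproblems, which are not convex, and approximation by exponentials can have several local optima (Braess 1986). The second approach is optimal in the Hankel norm, which is a different criterion. Kapralov *et al.* (2025) give a finite version for positive semidefinite Hankel matrices and survey the state of structured approximation. The third approach needs few samples and no separation of frequencies. It treats undamped signals in the mean square, and the algorithm of Song *et al.* returns about $n^4$ terms, with an additional error proportional to the signal. The last approach comes within a constant of the best $n$-term error in $L_p$, $2\le p<\infty$, using $O(n\log n)$ terms, but the frequencies must belong to the fixed trigonometric system.

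We know of no earlier polynomial-time algorithm whose maximum error is within a factor polylogarithmic in $m$ of the global minimax error when the poles are free and the order is nearly preserved. Here we give one (Theorem 3.1), together with a version for stable models over infinite time (Theorem 3.2). Section 4 shows that the exact problem is NP-hard. It also shows that an exact least squares fit would not suffice, since its maximum error can exceed the optimum by a power of $m$.

The method has three stages, linked by the sum of the moduli of the Fourier coefficients. In that norm the noise may be $\sqrt m$ times its maximum, but the first stage locates the unknown optimal model to within about $\sqrt n$ times the minimax error. In the same norm a model is a rational function fitted point by point, and the second stage fits it nearly optimally. The third stage removes the factor $\sqrt n$ by a sequence of least $p$th optimizations, each of which adds one sinusoid.

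## 2. The problem

Let $y=(y_0,\ldots,y_{m-1})$ be given, with $m\ge2$. Denote by $\mathcal M_n$ the set of $g\in\mathbb R^m$ for which some non-zero real polynomial $b(z)=b_0+\cdots+b_nz^n$ gives

$$\sum_{i=0}^n b_i\,g_{t-i}=0,\qquad n\le t<m. \tag{1}$$

The solutions with $b_0\ne0$ are the impulse responses $g_t=c^{\mathrm T}A^tv$ of real systems with at most $n$ states. The set $\mathcal M_n$ is closed, and by Lemma 3.2 below these responses are dense in it. It contains the samples of every continuous-time impulse response of order $n$. The minimax error is

$$E_n(y)=\min_{g\in\mathcal M_n}\|y-g\|_\infty, \tag{2}$$

and $\check g$ denotes a minimizer. Given $N\ge n\ge1$, we seek $g\in\mathcal M_N$ whose maximum error is close to $E_n(y)$.

### 2.1. *Assumptions*

(*a*) The response is real and scalar, and the samples are uniformly spaced and equally weighted.

(*b*) The samples are rational, and time is counted in bit operations.

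Poles may be repeated, arbitrarily close together, or unstable.

### 2.2. *Definitions*

Let $I=\{0,\ldots,m-1\}$ and $z_j=\exp(2\pi\mathrm ij/m)$. For $u\in\mathbb R^m$ put

$$\hat u(z)=\frac1m\sum_{t\in I}u_tz^t,\qquad \hat u_j=\hat u(z_j),\qquad \|u\|_W=\sum_{j\in I}|\hat u_j|. \tag{3}$$

Since $u_t=\sum_j\hat u_jz_j^{-t}$, we have $\|u\|_\infty\le\|u\|_W$. The Frobenius norm is written $\|\cdot\|_F$, and polynomials are normed by their coefficients. The letter $C$ denotes absolute constants, not always the same. A positive number is *moderate* if the modulus of its logarithm is bounded by a fixed polynomial in the length of the input.

We use four elementary facts.

(F1) $\mathcal M_n+\mathcal M_k\subseteq\mathcal M_{n+k}$, as is seen by multiplying the two polynomials. A real sinusoid belongs to $\mathcal M_2$.

(F2) A Hankel matrix formed from consecutive samples of $g\in\mathcal M_n$ has rank at most $n$. Indeed, if it has $R>n$ columns, (1) supplies $R-n$ independent null vectors.

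(F3) For $k<m$, the vector $g$ satisfies (1) with order $k$ and polynomial $b$ if and only if some real polynomial $a$ of degree less than $k$ has $a(z_j)=b(z_j)\hat g_j$ for all $j$. Both statements say that $b(z)\hat g(z)$, reduced modulo $z^m-1$, has no terms of degrees $k,\ldots,m-1$. Thus a pair $(a,b)$ with all $b(z_j)\ne0$ defines a member of $\mathcal M_k$, which is rational if $a$ and $b$ are.

(F4) Membership of a rational vector in $\mathcal M_n$ is a rank test on its $(m-n)\times(n+1)$ Hankel matrix. If the test fails, the least singular value of that matrix is moderate. Dividing it by $m$ gives a moderate lower bound on the distance to $\mathcal M_n$ in $\|\cdot\|_\infty$, and hence in $\|\cdot\|_W$.

If $y\in\mathcal M_N$ we return $y$. This always happens when $2N\ge m$, so we may suppose that $2N<m$ and that $E_n(y)$ is moderate.

## 3. The new algorithms

### 3.1. *Algorithm* 1

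This algorithm produces a vector $x$ close to $\check g$ in $\|\cdot\|_W$. The vector $x$ need not have low order.

(1) Let $S_0$ be the largest power of two not exceeding $(m+1)/2$. Form the $S_0\times(m+1-S_0)$ matrix $H(y)=(y_{i+j})$, with indices starting at zero.

(2) Select the following blocks $\beta$ of positions, with weights $\mu_\beta$. The whole matrix has weight $1/S_0$. For each power of two $S<S_0$, the top left and bottom right $S\times S$ corners each have weight $1/(2S)$.

(3) For each block find a matrix $Y_\beta$ of rank at most $n$ whose Frobenius distance from the submatrix $H_\beta(y)$ is at most twice the least possible.

(4) Return

$$x_t=\sum_\beta\mu_\beta\sum_{(i,j)\in\beta,\ i+j=t}(Y_\beta)_{ij},\qquad t\in I. \tag{4}$$

### 3.2. *Algorithm* 2

This algorithm takes $x$ and an integer $k\ge n$ with $2k<m$, and fits a model to $x$ in $\|\cdot\|_W$. Put

$$\Delta=\min_{g\in\mathcal M_n}\|x-g\|_W.$$

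If $\Delta=0$, return $x$. Otherwise use (F4) to choose a moderate rational $\delta\le\Delta/m$.

Let $v\in\mathbb R^{2k+1}$ list the coefficients of a pair $(a,b)$ with $\deg a<k$ and $\deg b\le k$. Define linear functions on symmetric matrices by

$$F_j(vv^{\mathrm T})=|a(z_j)-\hat x_jb(z_j)|^2,\qquad D_j(vv^{\mathrm T})=|b(z_j)|^2 .$$

For tolerances $w_j>0$ and non-empty $J\subseteq I$, let

$$\nu(J)=\min_{X\succeq0,\ \operatorname{tr}X\le1}\ \max_{j\in J}\ \bigl[F_j(X)-w_j^2D_j(X)\bigr]. \tag{5}$$

Let $\kappa$ be the moderate number of Lemma 3.3, and put $\eta=\kappa/(8m)$. To *evaluate* (5) means to find a feasible rational $X$ and a number within $\eta$ of both $\nu(J)$ and the objective at $X$. The problem is convex, and the ellipsoid method does this in polynomial time (Grötschel *et al.* 1988).

(1) Set $w_j=\delta$ for all $j$.

(2) Evaluate $\nu(I)$. If the computed value is at most $-\kappa/4$, keep $X$ and go to step 5.

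(3) Set $J=I$. While $|J|>4k+2$, delete the index whose removal leaves the largest computed value of $\nu$.

(4) Add $\min_{i\in J}w_i$ to every $w_j$ with $j\in J$, and go to step 2.

(5) Produce a model $g^0$ by one of two rules.

*Rule* (*a*). Write $X=\sum_lv_lv_l^{\mathrm T}$ with $v_l=(a_l,b_l)$. Apply (F3), with order $2k$, to the pair

$$\sum_la_l(z)z^kb_l(1/z),\qquad \sum_lb_l(z)z^kb_l(1/z). \tag{6}$$

Both polynomials are linear in $X$, so no factorization need be computed.

*Rule* (*b*). Draw $v=(a,b)$ from the centred normal distribution with covariance $X$ and apply (F3). Repeat until all $b(z_j)\ne0$ and

$$\|x-g^0\|_W\le7(2+\ln4m)\sum_jw_j. \tag{7}$$

### 3.3. *Algorithm* 3

This algorithm takes a residual $r\in\mathbb R^m$, a level $\xi>0$, a number $\Gamma>0$ and an integer $K\ge1$. Fix $p=2\lceil\ln m\rceil$ and use the objective

$$U(h,\xi)=\Bigl[\sum_{t\in I}\max\{0,\,|r_t-h_t|-\xi\}^p\Bigr]^{1/p}. \tag{8}$$

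Let $\Psi$ consist of the vectors $\pm\cos(2\pi jt/m)$ and $\pm\sin(2\pi jt/m)$, $j\in I$.

(1) Set $h^0=0$ and $B=2\Gamma\xi$.

(2) For $l=0,\ldots,K-1$, let $h^{l+1}$ minimize $U(h,\xi)$ over the vectors $h=(lh^l+B\psi)/(l+1)$, $\psi\in\Psi$.

(3) Return $h^K$.

### 3.4. *Comments*

Truncating a Hankel matrix and averaging along antidiagonals is one step of the method of Cadzow (1988). The passage from the trace norm to a Fourier norm in Lemma 3.1 is familiar from the theory of Hankel operators (Peller 2003). The nested corners make the estimate valid up to both ends of the record.

The relaxation in Algorithm 2 is related to that of Sou *et al.* (2008) for frequency responses. Raising the tolerances on a small infeasible set follows ideas of Bar-Yehuda and Even (1981) and Clarkson (1995). Gaussian rounding of semidefinite solutions is standard (see Luo *et al.* 2007). The point here is that surplus order forces many members of each infeasible set to need a larger tolerance.

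The objective (8) is that of Charalambous and Bandler (1976) for violated specifications. As in their work, the level allows $p$ to be independent of the accuracy required. The averaging argument in Lemma 3.6 is Maurey's (Pisier 1981), in the incremental form of Donahue *et al.* (1997). Temlyakov (2005) uses a logarithmic $p$ for uniform trigonometric approximation. The compressed shift in Lemma 3.7 is a known way of enforcing stability (Maciejowski 1995).

Order always means discrete-time order. A negative real pole corresponds to a conjugate pair in continuous time, so a real continuous-time model can need up to twice as many states.

### 3.5. *Proof for Algorithm* 1

*Lemma* 3.1

Algorithm 1 runs in polynomial time, and for every $g\in\mathcal M_n$,

$$\|x-g\|_W\le3\sqrt{2n}\,(2+\log_2m)\,\|y-g\|_\infty. \tag{9}$$

*Proof*

A block of rank at most $n$ is left unchanged. For any other block the least distance in step 3 is moderate, so a singular value decomposition computed to polynomially many bits suffices.

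Put $T_S(t)=\min\{1,(t+1)/S,(m-t)/S\}$. Antidiagonal $t$ contains $S_0T_{S_0}(t)$ positions of the whole matrix. Since $4S\le m+1$, it contains $2S[T_S(t)-T_{2S}(t)]$ positions of the two $S\times S$ corners together. The weighted counts telescope to $T_1(t)=1$. Hence (4), with $H_\beta(g)$ in place of $Y_\beta$, returns $g$.

Let $|\beta|$ be the number of positions in $\beta$. By (F2), the matrix $Y_\beta-H_\beta(g)$ has rank at most $2n$, and

$$\|Y_\beta-H_\beta(g)\|_F\le3\|H_\beta(y-g)\|_F\le3|\beta|^{1/2}\|y-g\|_\infty .$$

The sum of its singular values is at most $\sqrt{2n}$ times this bound.

The antidiagonal sums of a rank-one matrix $uv^{\mathrm T}$ form a translate of the convolution $u*v$. The Cauchy–Schwarz inequality and Parseval's identity give $\|u*v\|_W\le\|u\|_2\|v\|_2$. Applying this to each term of a singular value decomposition, we obtain

$$\|x-g\|_W\le3\sqrt{2n}\,\|y-g\|_\infty\sum_\beta\mu_\beta|\beta|^{1/2}.$$

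The whole matrix contributes at most $\sqrt3$ to the sum, because $m+1<4S_0$. Each of the $2\log_2S_0$ corners contributes $1/2$. ∎

### 3.6. *Proofs for Algorithm* 2

The first two lemmas deal with denominators that vanish, or nearly vanish, at a node.

*Lemma* 3.2

Let $k<m$, $g\in\mathcal M_k$ and $0<\tau\le1/2$. There is a vector $g'$ with $\|g'-g\|_2\le2^m\tau\|g\|_2$ that satisfies (1), with order $k$, for a polynomial $b'$ such that

$$\|b'\|_2\le2,\qquad |b'(z)|\ge\frac{\tau}{4m}\quad\text{for } z=0,z_0,\ldots,z_{m-1}.$$

*Proof*

Let $b$ be a polynomial for $g$ with $\|b\|_2=1$. Consider the $m+2$ numbers $c=i\tau/(m+1)$, $0\le i\le m+1$. At each of the $m+1$ points $z$, at most one of them has $|b(z)+c|<\tau/(2m+2)$. Choose a $c$ that is excluded at no point, and put $b'=b+c$.

The transpose of the matrix of equations (1) for $b'$ represents multiplication by the reversal of $b'$. The classical inequality

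$$\|f_1f_2\|_2\ge2^{-\deg f_1-\deg f_2}\|f_1\|_2\|f_2\|_2,$$

which follows from the multiplicativity of Mahler measure, shows that its least singular value is at least $2^{-m}$. The vector $g$ has residual at most $\tau\|g\|_2$ in these equations. Take $g'$ to be its orthogonal projection on their solution space. ∎

*Lemma* 3.3

A moderate number $\kappa$ with the following property can be computed from $x$ and $\delta$. Suppose that all $w_j\ge\delta$, and that some $g\in\mathcal M_k$ satisfies

$$\|x-g\|_W\le\|x\|_W,\qquad |\hat x_j-\hat g_j|\le w_j/2\quad(j\in J).$$

Then $\nu(J)\le-\kappa$.

*Proof*

We have $\|g\|_2\le2\sqrt m\|x\|_W$. Choose a moderate $\tau\le1/2$ with $2^{m+1}\tau\|x\|_W\le\delta/4$. The vector $g'$ of Lemma 3.2 then has $|\hat g'_j-\hat g_j|\le\delta/4$, so $|\hat x_j-\hat g'_j|\le3w_j/4$ on $J$. Let $v=(a',b')$ be its pair from (F3). For $j\in J$,

$$F_j(vv^{\mathrm T})-w_j^2D_j(vv^{\mathrm T})=|b'(z_j)|^2\bigl(|\hat x_j-\hat g'_j|^2-w_j^2\bigr)\le-\frac7{16}\Bigl(\frac{\delta\tau}{4m}\Bigr)^2 .$$

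Also $\|a'\|_2\le\|b'\|_1\|g'\|_2/m\le4\|x\|_W$. Dividing $vv^{\mathrm T}$ by $4+16\|x\|_W^2$ makes it feasible in (5) and gives the result. ∎

*Lemma* 3.4

Algorithm 2 reaches step 5 in polynomial time. At that point $F_j(X)\le w_j^2D_j(X)-\kappa/8$ for all $j$, and

$$\sum_jw_j\le\frac{49k}{k-n+1}\,\Delta. \tag{10}$$

*Proof*

The first inequality follows from the test in step 2.

The functions $F_j$ and $D_j$ depend on $X$ only through $4k+1$ real linear functions. These correspond to the $k$ autocorrelations of $a$, the $k+1$ autocorrelations of $b$ and the $2k$ cross-correlations. The feasible set of (5) thus has a compact convex image in $\mathbb R^{4k+1}$.

For $j\in J$, consider the subset of this image on which the $j$th term of (5) is less than $\nu(J)$. These subsets are convex and have empty intersection. By Helly's theorem, at most $4k+2$ of them already have empty intersection. Hence, whenever $|J|>4k+2$, some index can be deleted without changing $\nu$. Each deletion in step 3 therefore lowers $\nu$ by at most $2\eta$, and the final set satisfies

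$$\nu(J)>-\kappa/4-\eta-2m\eta>-\kappa. \tag{11}$$

Let $g^*\in\mathcal M_n$ attain $\Delta$, and put $c_j=|\hat x_j-\hat g^*_j|$. Call $j\in J$ *low* if $w_j<2c_j$. We claim that more than $(k-n)/2$ indices are low.

Suppose not. For each low $j$, replace $\hat g^*_j$ and its conjugate coefficient by those of $x$. Each replacement adds a real sinusoid and increases no $c_j$. By (F1), the resulting vector lies in $\mathcal M_k$. Since $\Delta\le\|x\|_W$, it satisfies the hypotheses of Lemma 3.3, contrary to (11).

Thus at least $(k-n+1)/2$ of the at most $4k+2$ equal increments in step 4 go to low indices. An increment at most doubles $w_j$, so the increments that $j$ receives while low total at most $4c_j$. At all times, therefore,

$$\sum_jw_j\le m\delta+\frac{2(4k+2)}{k-n+1}\,4\Delta,$$

which gives (10). Each pass doubles at least one tolerance, so there are at most $m\log_2(49k\Delta/\delta)$ passes. All tolerances are integer multiples of $\delta$, so their lengths remain polynomial. ∎

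*Lemma* 3.5

Rule (*a*) gives $g^0\in\mathcal M_{2k}$ with $\|x-g^0\|_W\le\sum_jw_j$. Rule (*b*) gives $g^0\in\mathcal M_k$ satisfying (7) in expected polynomial time.

*Proof*

Write $F_j$ and $D_j$ for the values at $X$. By Lemma 3.4, $D_j\ge\kappa/(8w_j^2)>0$.

In rule (*a*), the second polynomial of (6) equals $z_j^kD_j$ at $z_j$, and the first has degree less than $2k$. So (F3) applies, and

$$|\hat g^0_j-\hat x_j|=\frac1{D_j}\Bigl|\sum_l\bigl(a_l(z_j)-\hat x_jb_l(z_j)\bigr)\overline{b_l(z_j)}\Bigr|\le\sqrt{F_j/D_j}\le w_j .$$

In rule (*b*), fix $j$. Either the real or the imaginary part of $b(z_j)$ is of the form $s_jZ_j$, with $Z_j$ standard normal and $s_j^2\ge D_j/2$. Write

$$a(z_j)-\hat x_jb(z_j)=\alpha_jZ_j+Q_j,$$

where $\alpha_j$ is a complex constant and $Q_j$ is independent of $Z_j$. Then $|\alpha_j|^2+\mathbb E|Q_j|^2=F_j$.

Let $\Omega_j$ be the event $|Z_j|\ge1/(4m)$. The density of $|Z_j|$ is less than one, so $\mathbb E[|Z_j|^{-1}1_{\Omega_j}]\le1+\ln4m$. Consequently

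$$\mathbb E\bigl[|\hat g^0_j-\hat x_j|\,1_{\Omega_j}\bigr]\le\sqrt2\,(2+\ln4m)\,w_j .$$

All the events $\Omega_j$ occur together with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ they all occur and (7) holds with $6$ in place of $7$. On this event every $|b(z_j)|$ has a moderate lower bound. It therefore suffices to generate $v$ and to test (7) to polynomially many bits. ∎

### 3.7. *Proof for Algorithm* 3 *and the main theorem*

*Lemma* 3.6

Suppose that some $d\in\mathbb R^m$ has $\|r-d\|_\infty\le\xi$ and $\|d\|_W\le\Gamma\xi$. Then $h^K\in\mathcal M_{2K}$ and

$$\|r-h^K\|_\infty\le\xi\bigl(1+8\Gamma\sqrt{p/K}\bigr). \tag{12}$$

*Proof*

The order follows from (F1). The Fourier expansion of $d$ writes it as a combination of members of $\Psi$ whose coefficients have total modulus at most $\sqrt2\|d\|_W\le B$. Since $\Psi=-\Psi$, there is a random $\psi\in\Psi$ with $\mathbb E[B\psi]=d$. Moreover $\|B\psi-d\|_p\le2Bm^{1/p}\le4B$.

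The value $U_l=U(h^l,\xi)$ is the $\ell_p$ distance from $h^l$ to the box $\{f:\|r-f\|_\infty\le\xi\}$. Let $f^l$ be the nearest point of the box. The box also contains $d$, and hence $(lf^l+d)/(l+1)$. For every $\psi\in\Psi$, therefore,

$$(l+1)U_{l+1}\le\|l(h^l-f^l)+(B\psi-d)\|_p .$$

For $p\ge2$, a fixed vector $u$ and a random vector $v$ of mean zero satisfy

$$\mathbb E\|u+v\|_p^2\le\|u\|_p^2+(p-1)\,\mathbb E\|v\|_p^2,$$

because the second derivative of $\|\cdot\|_p^2$ in the direction $v$ is at most $2(p-1)\|v\|_p^2$. Hence

$$(l+1)^2U_{l+1}^2\le l^2U_l^2+16pB^2 .$$

Summation gives $U_K\le4B\sqrt{p/K}$. Finally, $\|r-h^K\|_\infty\le\xi+U_K$. ∎

*Theorem* 3.1

Given $y\in\mathbb Q^m$, $m\ge2$, and integers $1\le n\le N$, one can compute $g\in\mathcal M_N$ with $\|y-g\|_\infty\le\Lambda E_n(y)$, where

$$\Lambda=\begin{cases}1+C\,(n/N)^{1/2}\log^{3/2}m,& N\ge8n,\\[4pt] C\Bigl(\dfrac n{N-n+1}\Bigr)^{3/2}\log^{5/2}m,& n\le N<8n.\end{cases} \tag{13}$$

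In the first case the algorithm is deterministic and runs in polynomial time. In the second it is randomized, always meets the bound, and runs in expected polynomial time.

*Proof*

Write $E=E_n(y)$ and run Algorithm 1. By Lemma 3.1,

$$\Delta\le\|x-\check g\|_W\le C\sqrt n\,E\log m.$$

If $N\ge8n$, run Algorithm 2 with $k=2n$ and rule (*a*), and put

$$K=\lfloor N/4\rfloor,\qquad \Gamma=C\sqrt n\log m .$$

If $N<8n$, let $s=N-n$. Run Algorithm 2 with $k=n+\lfloor s/2\rfloor$ and rule (*b*), and put

$$K=\lfloor s/4\rfloor,\qquad \Gamma=\frac{Cn^{3/2}\log^2m}{s+1}.$$

In either case $g^0\in\mathcal M_{N-2K}$. Lemmas 3.4 and 3.5 and the triangle inequality give $\|\check g-g^0\|_W\le\Gamma E$.

If $K=0$, then $s\le3$ and we return $g^0$. Its error is at most $(1+\Gamma)E$, which satisfies (13).

Otherwise put $r=y-g^0$. Run Algorithm 3 for each level in a geometric progression of ratio $1+1/m$, starting at the lower bound on $E$ from (F4) and ending above $\|y\|_\infty$. There are polynomially many levels. Return the best of the models $g^0+h^K$.

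One level satisfies $E\le\xi\le(1+1/m)E$. For it, Lemma 3.6 applies with $d=\check g-g^0$, so the error is at most

$$(1+1/m)\bigl(1+8\Gamma\sqrt{p/K}\bigr)E .$$

Now $K\ge N/8$ in the first case and $K\ge(s+1)/8$ in the second, while $1/m\le(n/N)^{1/2}$. This gives (13).

Since $E$ is moderate, all comparisons can be made to polynomially many bits at an additional error of at most $E/m$. The same is true of replacing the poles of the sinusoids by conjugate pairs with rational real and imaginary parts. This preserves the order and makes $g$ rational. ∎

The three bounds in the abstract follow by taking $N=\lceil Cn\epsilon^{-2}\log^3m\rceil$ with $0<\epsilon\le1$, $N=\lfloor(1+\alpha)n\rfloor$ and $N=n$. The theorem also tests a design specification globally: if the returned error exceeds $\Lambda\xi$, no model of order $n$ meets the tolerance $\xi$.

### 3.8. *Stable models*

Extend $y$ by $y_t=0$ for $t\ge m$. Let $E_n^\infty(y)$ be the infimum of $\sup_{t\ge0}|y_t-g_t|$ over impulse responses of real systems with at most $n$ states. A system is *stable* if its matrix has spectral radius less than one.

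Put $S=16m^4$, $\rho=1-1/S$ and $M=m+S^2$. Define a window by

$$\omega_t=1\quad(0\le t\le m),\qquad \omega_t=\rho^{t-m}\quad(m\le t<M),\qquad \omega_t=0\quad(t\ge M).$$

Products containing a vanishing $\omega_t$ are read as zero.

*Lemma* 3.7

Let $g\in\mathbb Q^{2M}$ have order at most $N\le m$ in the sense of (1), and let $|g_t|\le\xi$ for $m\le t<2M$. One can compute in polynomial time a stable system with at most $N$ states whose impulse response satisfies

$$|\tilde g_t-\omega_tg_t|\le\xi/m\qquad\text{for all }t\ge0 .$$

*Proof*

Define finitely supported sequences $x^s$, $s\ge0$, by $x^s_i=\omega_s\omega_ig_{s+i}$. By (F2), they span a space $V$ of dimension at most $N$. Let $P$ be the orthogonal projection on $V$, and let $L$ be the left shift, $(Lx)_i=x_{i+1}$. Put

$$A=PL|_V,\qquad \tilde g_t=(A^tx^0)_0 .$$

This system is obtained by rational linear algebra.

For $x\in V$ we have

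$$\|Ax\|_2^2\le\|Lx\|_2^2=\|x\|_2^2-|x_0|^2. \tag{14}$$

An eigenvector of $A$ with an eigenvalue of modulus one would give equality, and so would be an eigenvector of $L$ with the same eigenvalue. This is impossible for a finitely supported sequence. Hence $A$ is stable.

Summing (14) along an orbit shows that the operator $\mathcal O:v\mapsto((A^lPv)_0)_{l\ge0}$ is a contraction on $\ell_2$. Its rank is at most $N$, so $\|\mathcal O\|_F\le\sqrt N$.

Let $e^s=Lx^s-x^{s+1}$. Then $Ax^s=x^{s+1}+Pe^s$ and $x^t_0=\omega_tg_t$. By induction and the Cauchy–Schwarz inequality,

$$|\tilde g_t-\omega_tg_t|=\Bigl|\sum_{s<t}\sum_i\mathcal O_{t-1-s,\,i}\,e^s_i\Bigr|\le\sqrt N\Bigl(\sum_s\|e^s\|_2^2\Bigr)^{1/2}. \tag{15}$$

With $u_i=\omega_{i+1}-\rho\omega_i$ we have

$$e^s_i=(u_i\omega_s-\omega_iu_s)\,g_{s+i+1}.$$

The bracket vanishes if $i$ and $s$ are both less than $m$, or if either is at least $M$. In the remaining cases $|g_{s+i+1}|\le\xi$. The right side of (15) is therefore at most $2\xi\sqrt N\|u\|_2\|\omega\|_2$. Finally,

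$$\|u\|_2^2=\frac m{S^2}+\rho^{2S^2}\le\frac{2m}{S^2},\qquad \|\omega\|_2^2\le m+S\le2S .$$

The error is thus at most $4\xi\sqrt{Nm/S}\le\xi/m$. ∎

*Theorem* 3.2

Let $y$ be a rational sequence vanishing for $t\ge m$, where $m\ge2$, and let $1\le n\le N$. One can compute a stable real system with at most $N$ states whose impulse response satisfies

$$\sup_{t\ge0}|y_t-\tilde g_t|\le\Lambda E_n^\infty(y).$$

Here $\Lambda$ is given by (13) with a larger constant, and the running times are as in Theorem 3.1.

*Proof*

If $N\ge m$, then $y$ is itself the response of a stable system with at most $N$ states. Otherwise apply Theorem 3.1 to the first $2M$ samples of $y$. Their minimax error of order $n$ is at most $E_n^\infty(y)$, and $\log2M\le C\log m$.

Let $g$ be the model returned and $\xi$ its error. Then $|g_t|\le\xi$ for $m\le t<2M$, and $|y_t-\omega_tg_t|\le\xi$ for all $t\ge0$. Lemma 3.7 gives a stable model with error at most $(1+1/m)\xi$. The extra factor is absorbed in (13). ∎

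## 4. Examples

### 4.1. *An exact least pth fit is not enough*

Fix $1\le p<\infty$ and $N\ge1$. Put $Q=\lfloor4^p\rfloor+1$ and

$$H=\frac{m^{1/p}}{768\,QN^3},$$

with $m$ so large that $H\ge8$. Let $e_t=1$ when $N$ divides $t$, and $e_t=0$ otherwise. Obtain $y$ from $e$ by adding a pulse of height $H$ at $t=0$. The pulse belongs to $\mathcal M_1$, so $E_1(y)\le1$.

We show that every minimizer $g$ of $\|y-g\|_p$ over $\mathcal M_N$ has maximum error at least $H/2$.

Since $e\in\mathcal M_N$, we have $\|y-g\|_p\le H$. Hence $\|g-e\|_p\le2H$ and $\|g\|_\infty\le3H$. On some block of $2N$ consecutive samples, $|g_t-e_t|\le2H(4N/m)^{1/p}$.

Normalize the polynomial of $g$ by $\max_i|b_i|=1$. Applying (1) within that block shows that $|b_0+b_N|$ and all $|b_i|$ with $0<i<N$ are at most

$$\gamma=4NH(4N/m)^{1/p}\le\frac1{48QN}.$$

It follows that $|b_0|\ge1/2$. Equation (1) then gives $|g_t-g_{t-N}|\le6N\gamma H\le H/(8Q)$ for $N\le t<m$.

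If $g_0\ge H/2$, the error at each of the times $N,2N,\ldots,QN$ is at least $3H/8-1\ge H/4$. This contradicts $\|y-g\|_p\le H$. Hence the error at $t=0$ exceeds $H/2$.

### 4.2. *The exact problem is NP-hard*

We use the following form of Forster's (2002) transformation, which requires no general position (Barthe 1998, Hopkins *et al.* 2020). For any finite family of non-zero vectors in a real space of dimension at most $K$, some subspace $V$ contains at least a fraction $1/K$ of them and carries an inner product with the following property. If $u_i$ are the members lying in $V$, scaled to unit length, then the mean of $\langle u_i,v\rangle^2$ is at least $1/(2K)$ for every unit vector $v\in V$.

*Lemma* 4.1

Let $R>8K^4$ be a power of two, and let $\sigma\in\{-1,1\}^{R^2}$ list an $R\times R$ Hadamard matrix by rows. Suppose that $d\in\mathbb R^{R^2}$ satisfies a real recurrence of order at most $K$ whose first and last coefficients are non-zero. If $\sigma_ld_l\ge0$ for all $l$, then $d=0$.

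*Proof*

We adapt Forster's argument to allow zero entries. Suppose that $d\ne0$. Then no $K$ consecutive samples vanish. The rows of the matrix $(d_{Ri+j})$ span a space of dimension at most $K$, and each has at least $R/(2K)$ non-zero entries.

Apply the transformation to the rows. Let $I_1$ index the rows lying in $V$, and let $I_2$ index the coordinates that do not vanish identically on $V$. Then $|I_1|\ge R/K$ and $|I_2|\ge R/(2K)$.

For $j\in I_2$, the $j$th coordinate on $V$ is a positive multiple of $\langle\cdot,v_j\rangle$ for a unit vector $v_j$. Thus $\sigma_{Ri+j}\langle u_i,v_j\rangle=|\langle u_i,v_j\rangle|$. Summing over $I_1\times I_2$ gives

$$\frac{|I_1||I_2|}{2K}\le\sum\langle u_i,v_j\rangle^2\le\sum\sigma_{Ri+j}\langle u_i,v_j\rangle\le\sqrt{R\,|I_1||I_2|},$$

because the Hadamard matrix has norm $\sqrt R$. Hence $R^2/(2K^2)\le4K^2R$, contrary to the choice of $R$. ∎

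*Theorem* 4.1

Given a rational vector $y$, an integer $n$ and a rational $\xi$, it is NP-hard to decide whether $E_n(y)\le\xi$.

*Proof*

We reduce from PARTITION: given positive integers $a_1,\ldots,a_n$, decide whether $\sum_is_ia_i=0$ for some signs $s_i$.

Take $R$ and $\sigma$ from Lemma 4.1, with $K=2n$ and $R$ as small as possible. Number the samples by $-n\le t<2R^2+n$. Choose distinct positive rationals $\lambda_i$ of polynomial length with $\sum_ia_i|\lambda_i^2-1|<1/2$. Put $q_t=\sum_ia_i\lambda_i^{t-1}$ and $\xi=\max_tq_t\ge1$. Define

$$y_{2l}=q_{2l}+\xi\sigma_l\quad(0\le l<R^2),\qquad y_1=\xi,\qquad y_3=\tfrac12-\xi,$$

and let $y_t=0$ at all other times.

If $\sum_is_ia_i=0$, the model

$$g_t=\sum_ia_is_i^t\lambda_i^{t-1} \tag{16}$$

has $g_{2l}=q_{2l}$, $g_1=0$, $|g_3|<1/2$ and $|g_t|\le\xi$. Its error is at most $\xi$.

Conversely, let $g\in\mathcal M_n$ have error at most $\xi$. Discard any vanishing coefficients at the two ends of its polynomial. This shows that, for $0\le t<2R^2$, $g$ is an exponential polynomial with non-zero bases of total multiplicity at most $n$.

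The sequence $d_l=g_{2l}-q_{2l}$ is then such a polynomial of total multiplicity at most $2n$. The inequality $|d_l-\xi\sigma_l|\le\xi$ gives $\sigma_ld_l\ge0$, so $d=0$ by Lemma 4.1.

Each $\lambda_i^2$ must therefore be the square of a base of $g$. There are at most $n$ bases, so they are simple and equal to $s_i\lambda_i$ for some signs. Comparing coefficients gives (16) for $0\le t<2R^2$.

The samples $y_1$ and $y_3$ force $g_1\ge0$ and $g_3\le1/2$. Since $|g_3-g_1|<1/2$, the integer $g_1=\sum_is_ia_i$ is zero. ∎

## 5. Conclusions

Minimax modelling of a uniformly sampled scalar response is NP-hard, but its global optimum can be approached in polynomial time for arbitrary data. Any fixed proportional increase in order gives an error within a polylogarithmic factor of the optimum. A polylogarithmic factor in order gives an error within any fixed percentage of it. For finite impulse responses the models can be made stable, with the error controlled for all time.

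Three limitations remain. At order exactly $n$ our factor is polynomial in $n$, and Theorem 4.1 does not exclude a much smaller one. We do not know whether the logarithmic factors are necessary. The polynomial running times have high degree, and no claim of practical speed is made.
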